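\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\nat}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Net}{\mathcal{N}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Runs}{\mathcal{R}}
\newcommand{\att}{\rightarrowtail}
\newcommand{\cf}{\textit{cf}}
\newcommand{\ad}{\textit{ad}}
\newcommand{\co}{\textit{co}}
\newcommand{\stb}{\textit{stb}}
\newcommand{\ex}{\mathrm{Exist}_{\textit{inf}\sigma}}
\newcommand{\cred}{\mathrm{Cred}_{\textit{inf}\sigma}}
\newcommand{\skep}{\mathrm{Skept}_{\textit{inf}\sigma}}
\newcommand{\uni}{\mathrm{Uni}_{\textit{inf}\sigma}}
\newcommand{\own}{\mathsf{own}}
\newcommand{\nxt}{\mathsf{next}}
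\newcommand{\prv}{\mathsf{prev}}
\newcommand{\lft}{\mathsf{left}}
\newcommand{\rgt}{\mathsf{right}}
\newcommand{\hd}{\mathsf{head}}
\newcommand{\mv}{\mathsf{move}}
\newcommand{\org}{\triangleright}

\title[Infinite extensions under modal semantics]{Infinite Extensions in Finitary Argumentation:\\ Modal Semantics Realize Every $\Sigma^1_1$ Degree above $\mathbf{0}'''$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
An argumentation framework is finitary if every argument has finitely many attackers. Andrews and San Mauro found that, for computably finitary frameworks, the existence of an infinite extension is $\Sigma^1_1$-complete under the conflict-free semantics, but arithmetical under the admissible, complete, and stable semantics. The drop comes from a compactness principle: infinitely many credulously accepted arguments force an infinite extension. All four semantics are defined by modal formulas in one variable, and we ask whether the same division runs through all semantics so defined.

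It does not. For every Turing degree $\mathbf d\geq\mathbf 0'''$ containing a $\Sigma^1_1$ set, we build a modal semantics, with only admissible extensions, for which existence, credulous acceptance, and skeptical acceptance for infinite extensions of computably finitary frameworks all have degree $\mathbf d$. Whether a given modal semantics obeys the compactness principle on all countable finitary frameworks is $\Pi^1_2$-complete.

For attack graphs, there is an exact boundary. All modal semantics obey the principle on all finitary frameworks drawn on a countable graph $G$ if and only if $G$ contains no subdivision of the infinite clique. For computably finitary frameworks with no such subdivision, including the planar and the locally finite ones, the three problems lie in the third level of the arithmetical hierarchy under every modal semantics.
\end{abstract}

\maketitle

\section{Introduction}

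Dung's theory of abstract argumentation \cite{Dung} represents conflicting information by an argumentation framework (AF), a directed graph whose vertices are arguments and whose edges are attacks. A \emph{semantics} selects the sets of arguments, called \emph{extensions}, which may be held together. Many semantics are in use, and the complexity of reasoning is normally worked out for one of them at a time.

For computable infinite AFs, this complexity tends to be as high as the definitions allow \cite{NMR}. Andrews and San Mauro \cite{ASM} therefore turned to \emph{finitary} AFs, in which every argument has finitely many attackers. For infinite extensions, they found two very different behaviors. It is $\Sigma^1_1$-complete to decide whether a computably finitary AF has an infinite conflict-free set. For the admissible, complete, and stable semantics, the same question lies low in the arithmetical hierarchy. The reason is a \emph{compactness principle}: under these semantics, if infinitely many arguments each belong to some extension, then some extension is infinite.

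One would like to know the general law behind these results. Which semantics does finitarity tame, and is every other semantics maximally hard? The dichotomy for finite-domain constraint satisfaction \cite{Bulatov,Zhuk} suggests what an answer could look like. There is also a natural class in which to seek it. Grossi \cite{Grossi} showed that each of the four semantics above is obtained by requiring a modal formula in one variable to hold at every argument. We call any semantics of this form \emph{modal}.

We show that there is no such dichotomy for modal semantics. Above $\mathbf 0'''$, the obvious $\Sigma^1_1$ upper bound is the only constraint on the Turing degree of reasoning about infinite extensions of computably finitary AFs. Every level of the arithmetical and hyperarithmetical hierarchies from $\Pi^0_3$ upward occurs, even for semantics which accept only admissible sets. Nor is there an effective criterion for the compactness principle, since the formulas which obey it form a $\Pi^1_2$-complete set.

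A general law does exist if one classifies graphs instead. Call an AF \emph{sparse} if its underlying graph contains no subdivision of the infinite clique. On countable sparse finitary AFs, the compactness principle holds for every modal semantics. On the computably finitary ones, the associated problems are therefore arithmetical. Conversely, one fixed modal semantics violates the principle inside every graph containing such a subdivision.

The difficulty in the first result lies in the upper bound. It is easy to encode a computation in an AF. But a semantics must be evaluated on \emph{all} AFs, including corrupted encodings which might hide an arbitrary tree, and a modal formula cannot even say that two arguments are equal. We arrange that an extension can expose a false equation by accepting one side and rejecting the other. Having done so, it is released from the rest of the computation and may accept almost all of the arguments which encode it. Corrupted encodings thus become easy instances.

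Several ingredients have precedents. Using valuations to force structure on a frame, simulating counter machines, and coding several modalities by one are established methods of modal logic \cite{Thomason,CZ,KW}. Feder and Vardi \cite{FV} ruled out dichotomies for some logically defined classes, assuming $\mathbf P\neq\mathbf{NP}$, by showing that they capture all of $\mathbf{NP}$. Hirst and Harel \cite{HH} studied when the infinite version of a finite problem is arithmetical and when it is $\Sigma^1_1$-complete. In argumentation, graph restrictions are a familiar source of tractability for finite AFs \cite{Dunne}. Tan, Zhu, and Zhang \cite{TZZ} proved closure and existence theorems for first-order definable semantics on finitary AFs, and Xu and Luo \cite{XL} recently considered the grounded and preferred semantics in the setting of \cite{ASM}. To our knowledge, the complexity of infinite extensions has so far been determined in the literature only for individual semantics.

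Section \ref{sec:background} fixes notation, Section \ref{sec:modal} introduces modal semantics, and Section \ref{sec:results} states the results. Section \ref{sec:sparse} treats sparse AFs. Section \ref{sec:networks} contains the main construction, and Section \ref{sec:universal} derives its consequences. Two proofs are deferred to Section \ref{sec:supplement}.

\section{Background}\label{sec:background}

\subsection{Argumentation theoretic background}

An AF is a pair $\F=(A_\F,R_\F)$ with $R_\F\subseteq A_\F\times A_\F$. We write $a\att b$ for $(a,b)\in R_\F$. \emph{All AFs and graphs in this paper are countable.} The \emph{graph of $\F$} is the undirected graph on $A_\F$ in which distinct arguments are adjacent if one attacks the other. We say that $\F$ is \emph{drawn on} $G$ if its graph is a subgraph of $G$. We write $K_\omega$ for the countably infinite complete graph, so $\F$ is sparse if its graph contains no subdivision of $K_\omega$.

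A set $S\subseteq A_\F$ is \emph{conflict-free} (\cf) if there is no attack within $S$. It \emph{defends} $a$ if it attacks every attacker of $a$. A conflict-free set is \emph{admissible} (\ad) if it defends its members, \emph{complete} (\co) if it defends exactly its members, and \emph{stable} (\stb) if it attacks all non-members.

A semantics $\sigma$ assigns to $\F$ a family $\sigma(\F)$ of sets of arguments, the $\sigma$-extensions. An argument is \emph{credulously accepted} if it lies in one of them. As in \cite{ASM}, $\textit{inf}\sigma(\F)$ is the family of infinite $\sigma$-extensions.

\subsection{Computability theoretic background}

We refer to \cite{Rogers} for Turing degrees and for the arithmetical, hyperarithmetical, and analytical hierarchies. Completeness of a set of numbers is with respect to computable many-one reductions. The class $\Sigma^1_1$ is always the lightface one.

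We present a finitary AF on $\nat$ by the function sending each argument to the canonical index of its set of attackers. The AF is \emph{computably finitary} if this function is computable. Let $\mathbf{Tot}$ be the set of indices of total computable functions, and let $\F_e$ be the AF presented by $e\in\mathbf{Tot}$. We study the following problems from \cite[Definition 4]{ASM}, omitting the superscript ``cfin'' used there. In each, $e$ ranges over $\mathbf{Tot}$.
\begin{align*}
\ex&=\{e:\textit{inf}\sigma(\F_e)\neq\emptyset\},\\
\cred&=\{\langle e,a\rangle:(\exists S\in\textit{inf}\sigma(\F_e))\ a\in S\},\\
\skep&=\{\langle e,a\rangle:(\forall S\in\textit{inf}\sigma(\F_e))\ a\in S\},\\
\uni&=\{e:|\textit{inf}\sigma(\F_e)|=1\}.
\end{align*}
A problem is \emph{$\Gamma$ within} a class of AFs if it agrees with some set in $\Gamma$ on all instances from that class.

\section{Modal semantics}\label{sec:modal}

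\emph{Modal formulas} are built from $\top$, $\bot$, and one variable $p$ using Boolean connectives and $\Diamond$. Given $\F$ and $S\subseteq A_\F$, the variable $p$ holds at the members of $S$, and $\Diamond\psi$ holds at $x$ if $\psi$ holds at some attacker of $x$. As usual, $\Box$ abbreviates $\neg\Diamond\neg$.

\begin{definition}
The semantics $\sigma_\psi$ is given by: $S\in\sigma_\psi(\F)$ iff $\psi$ holds at every argument. A semantics of this form is \emph{modal}.
\end{definition}

The classic semantics are modal \cite{Grossi}:
\[
\begin{array}{llll}
\cf: & p\to\Box\neg p, & \quad\ad: & p\to\Box(\neg p\wedge\Diamond p),\\
\stb: & p\leftrightarrow\Box\neg p, & \quad\co: & (p\to\Box\neg p)\wedge(p\leftrightarrow\Box\Diamond p).
\end{array}
\]

Our positive result holds for a larger class. Let $N_d(x)$ be the set of arguments from which $x$ can be reached by at most $d$ attacks. This set contains $x$, and it is finite if $\F$ is finitary.

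\begin{definition}
A semantics $\sigma$ is \emph{local} if there is $d$ so that, for each finitary $\F$, there are families $(\mathcal C_x)_{x\in A_\F}$ with
\[
S\in\sigma(\F)\iff(\forall x\in A_\F)\ S\cap N_d(x)\in\mathcal C_x .
\]
\end{definition}

Modal semantics are local, with $d$ the nesting depth of $\Diamond$. So are variants of them which count attackers or treat self-attacks specially.

\begin{definition}
A family $\X$ of sets \emph{obeys the compactness principle} if either $\bigcup\X$ is finite or $\X$ has an infinite member. A semantics $\sigma$ is \emph{compact on $\F$} if $\sigma(\F)$ obeys the principle. It is \emph{strongly compact on $\F$} if, for all $D,E\subseteq A_\F$, the family $\{S\in\sigma(\F):D\subseteq S,\ S\cap E=\emptyset\}$ obeys it.
\end{definition}

In these terms, \cite[Theorems 16 and 23]{ASM} say that \ad\ and \stb\ are strongly compact on every finitary AF.

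\begin{lemma}\label{lem:konig}
Let $\sigma$ be modal, let $\F$ be computably finitary, and let $D,E$ be computable. The statement that some $\sigma$-extension contains $D$ and is disjoint from $E$ is $\Pi^0_1$, uniformly in indices for $\F$, $D$, and $E$.
\end{lemma}

\begin{proof}
The truth of the formula at $x$ can be computed from $S\cap N_d(x)$, and the finite set $N_d(x)$ can be computed from $x$. So these extensions are the paths through a uniformly computable binary tree. Apply K\"onig's Lemma.
\end{proof}

\section{Results}\label{sec:results}

Table \ref{table} sets our results beside those of \cite{ASM}. Call $\sigma$ a \emph{refinement of \ad} if $\emptyset\neq\sigma(\F)\subseteq\ad(\F)$ for every finitary $\F$.

\begin{table}[ht]
\caption{Infinite extensions of computably finitary AFs. The first three rows are from \cite{ASM}. There, $u$-$\Sigma^0_2$ and $d$-$\Sigma^0_2$ denote unions and intersections of a $\Sigma^0_2$ set with a $\Pi^0_2$ set. The suffix -c means complete, and $\alpha$ is a computable ordinal.}\label{table}
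\centering
\begin{tabular}{|l|l|l|l|}
\hline
$\sigma$ & AFs & $\ex$, $\cred$ & $\skep$\\ \hline
\cf & all & $\Sigma^1_1$-c & $\Pi^1_1$-c\\ \hline
\ad & all & $u$-$\Sigma^0_2$-c & $d$-$\Sigma^0_2$-c\\ \hline
\stb & all & $\Pi^0_2$-c & $\Sigma^0_2$-c\\ \hline\hline
some modal & all & $\Pi^0_\alpha$-c, any $\alpha\geq3$ & $\Sigma^0_\alpha$-c\\ \hline
some modal & all & $\Sigma^0_\alpha$-c, any $\alpha\geq4$ & $\Pi^0_\alpha$-c\\ \hline
some modal & all & \multicolumn{2}{c|}{any $\Sigma^1_1$ degree $\geq\mathbf 0'''$}\\ \hline
every modal & sparse & in $\Pi^0_3$ & in $\Sigma^0_3$\\ \hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}[label=$(\roman*)$]
\item A Turing degree $\mathbf d\geq\mathbf 0'''$ is the degree of $\ex$ for some modal $\sigma$ iff it contains a $\Sigma^1_1$ set. In that case, there is a modal refinement $\sigma$ of \ad\ for which $\ex$, $\cred$, and $\skep$ all have degree $\mathbf d$.
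\item Let $\Gamma$ be $\Pi^0_\alpha$ with $\alpha\geq3$, or $\Sigma^0_\alpha$ with $\alpha\geq 4$, where $\alpha$ is a computable ordinal. There is a modal refinement $\sigma$ of \ad\ for which $\ex$ and $\cred$ are $\Gamma$-complete and $\skep$ is complete for the dual class.
\end{enumerate}
\end{theorem}

The construction is effective, so it also shows that the well-behaved semantics cannot be recognized from their definitions.

\begin{theorem}\label{thm:meta}
$(i)$ The set of formulas $\psi$ so that $\sigma_\psi$ is compact on every finitary AF is $\Pi^1_2$-complete. $(ii)$ The set of formulas $\psi$ so that $\ex$ is arithmetical for $\sigma=\sigma_\psi$ is both $\Sigma^1_1$-hard and $\Pi^1_1$-hard.
\end{theorem}

One could retreat to a much coarser dichotomy, by considering all finitary AFs and counting every Borel property as easy. Let $\mathrm{Pos}_\sigma\subseteq\nat^\nat$ be the set of presentations of finitary AFs with an infinite $\sigma$-extension.

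\begin{theorem}\label{thm:indep}
The statement ``for every modal $\sigma$, the set $\mathrm{Pos}_\sigma$ is Borel or complete analytic'' is true if there is a measurable cardinal, and false if $V=L$.
\end{theorem}

For the positive results, let $\mu=\Diamond\Box\bot\wedge\Diamond\Diamond\top$ and
\[
\theta=\bigl(\mu\to(\neg p\wedge\Diamond\neg p)\bigr)\wedge\bigl((\neg\mu\wedge\Diamond\top)\to(p\leftrightarrow\Diamond p)\bigr).
\]

\begin{theorem}\label{thm:sparse}
For a countable graph $G$, the following are equivalent:
\begin{enumerate}[label=$(\roman*)$]
\item $G$ contains no subdivision of $K_\omega$;
\item every local semantics is strongly compact on every finitary AF drawn on $G$;
\item $\sigma_\theta$ is compact on every finitary AF drawn on $G$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sparsecomplexity}
Let $\sigma$ be modal. Within the sparse computably finitary AFs, $\ex$ and $\cred$ are $\Pi^0_3$, $\skep$ is $\Sigma^0_3$, and $\uni$ is $\Pi^0_4$. One modal semantics attains the first three bounds, already on locally finite AFs.
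\end{theorem}

\begin{remark}
An AF is sparse if its graph is locally finite, is planar, has bounded treewidth, or omits some finite graph as a minor. On these classes, Theorem \ref{thm:sparsecomplexity} applies to infinite conflict-free sets. It also bounds skeptical acceptance and uniqueness for infinite complete extensions, the two problems left open for general computably finitary AFs in \cite{ASM}.
\end{remark}

\section{Sparse frameworks}\label{sec:sparse}

We begin with the combinatorial statement, from which the complexity bounds follow.

\begin{proof}[Proof of Theorem \ref{thm:sparse}]
$(i)\Rightarrow(ii)$: Let $\sigma$ be local, let $\F$ be finitary and drawn on $G$, and let $\X$ be the family of extensions containing $D$ and disjoint from $E$. By absorbing $D$ and $E$ into the families $\mathcal C_x$, we may assume that $S\in\X$ iff $S\cap N_d(x)\in\mathcal C_x$ for all $x$. Suppose that $\bigcup\X$ is infinite and all members of $\X$ are finite. We find a subdivision of $K_\omega$.

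The family $\X$ is infinite and closed in $2^{A_\F}$. Hence some sequence of distinct members converges to a member $K$. All these sets are finite. Passing to a subsequence, we obtain non-empty finite sets $P_n$, disjoint from $K$ and from each other, with $K\cup P_n\in\X$.

Call two arguments \emph{linked} if they lie in a common $N_d(x)$. Let $P$ be a connected component of $P_n$ under this relation. On each $N_d(x)$, the set $K\cup P$ agrees with $K$ or with $K\cup P_n$, so $K\cup P\in\X$. Thus we may assume that each $P_n$ is connected under linking. Put
\[
P_n^*=\{x:N_d(x)\cap P_n\neq\emptyset\}.
\]
Every path of at most $d$ attacks starting in $P_n$ lies within $P_n^*$. It follows that $P_n^*$ induces a connected subgraph of the graph of $\F$. Since $N_d(x)$ is finite, each $x$ belongs to only finitely many $P_n^*$.

By Ramsey's theorem, we may assume that the sets $P_n^*$ are pairwise disjoint or pairwise intersecting. In the first case, each $N_d(x)$ meets at most one $P_n$. Then the infinite set $K\cup\bigcup_nP_n$ is in $\X$, a contradiction.

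So, for $n\neq m$, we can choose $q_0^{n,m},\dots,q_d^{n,m}$ with $q_0^{n,m}\in P_n$ and $q_d^{n,m}\in P_m^*$, where each term equals or attacks the next. Fix a non-principal ultrafilter on $\nat$, and let ``most'' refer to it. Say that $j$ is \emph{fixed for $n$} if $q_j^{n,m}$ has the same value for most $m$. Then $0$ is fixed for $n$, because $P_n$ is finite. But $d$ is not, because no argument lies in infinitely many $P_m^*$. Let $j(n)$ be the greatest index fixed for $n$, and let $w_n$ be the corresponding value. As $w_n\in P_n^*$, there are infinitely many distinct $w_n$.

Take $w_n\neq w_{n'}$ and any finite set $B$ of arguments. For most $m$, the sequences for $(n,m)$ and $(n',m)$ pass through $w_n$ and $w_{n'}$ at indices $j(n)$ and $j(n')$, all their later terms avoid $B$, and $P_m^*\cap B=\emptyset$. Since $P_m^*$ is connected, $w_n$ and $w_{n'}$ are joined by a path whose interior avoids $B$.

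We can now build the subdivision greedily. At each stage, take some $w_n$ outside the finite graph built so far. Join it in turn to each earlier branch vertex by a path whose interior avoids everything already used.

$(ii)\Rightarrow(iii)$ is immediate.

$(iii)\Rightarrow(i)$: Suppose that $G$ contains a subdivision of $K_\omega$, with branch vertices $v_0,v_1,\dots$. Since $K_\omega$ contains every countable graph, we may assume that each subdividing path has at least two interior vertices. For $n<m$, orient the path $v_m,u_1,\dots,u_\ell,v_n$ by
\[
v_m\att u_1\att\cdots\att u_\ell\qquad\text{and}\qquad v_n\att u_\ell .
\]
This gives a finitary AF drawn on $G$. The branch vertices are unattacked, and $\mu$ holds exactly at the vertices $u_\ell$. On the displayed path, $\theta$ says that $u_1,\dots,u_{\ell-1}$ are accepted iff $v_m$ is, that $u_\ell$ is not accepted, and that $v_n$ and $u_{\ell-1}$ are not both accepted. So a non-empty extension consists of a single $v_m$ together with parts of its $m$ paths to earlier branch vertices. Every $v_m$ lies in such an extension, and all of them are finite.
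\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sparsecomplexity}]
Let $D,E$ be finite. By Theorem \ref{thm:sparse}, there is an infinite extension containing $D$ and disjoint from $E$ iff, for every $n$, there is $b>n$ so that some extension contains $D\cup\{b\}$ and is disjoint from $E$. This is $\Pi^0_3$ by Lemma \ref{lem:konig}, which gives the first three bounds. There is a unique infinite extension iff one exists and every argument in some infinite extension is in all of them. This is $\Pi^0_4$.

For hardness, the extensions defined by $\Box\neg p\wedge(p\to\Box\bot)$ are the sets of arguments which take part in no attack. Given a c.e.\ set $V$, take arguments $b_n$ for $n\in\nat$. When $n$ enters $V$, add a new argument attacked by $b_n$. There is an infinite extension iff $V$ is coinfinite, which is a $\Pi^0_3$-complete property. For $\cred$, add an isolated argument and ask about it. For $\skep$, do the same with a self-attacking argument.
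\end{proof}

\section{Networks}\label{sec:networks}

Throughout this section, fix a $\Sigma^1_1$ class $\A\subseteq2^\nat$. We construct a semantics which can test membership in $\A$ and can do essentially nothing else. We first describe it on structures with several sorts and relations, which we call networks.

\subsection{An automaton for $\A$}

There are trees $T^Z\subseteq\nat^{<\nat}$, uniformly computable from $Z$, so that $Z\in\A$ iff $T^Z$ has a path. List $\nat^{<\nat}$ computably and without repetition as $\tau_0,\tau_1,\dots$. Adapting \cite[Theorem 13]{ASM}, call $m$ and $n$ \emph{compatible} if $\tau_m$ and $\tau_n$ are comparable members of $T^Z$. A \emph{block} of $Z$ is a set $\{m_1<\dots<m_5\}$ so that $m_4$ and $m_5$ are not compatible. The three extra elements provide slack that we will need below.

\begin{lemma}\label{lem:blocks}
$(i)$ If some infinite subset of $\nat$ contains only finitely many blocks of $Z$, then $Z\in\A$. $(ii)$ If $Z\in\A$ and $C\subseteq\nat$ has at most three elements, then there is an infinite $I$ so that $C\cup I$ contains no block of $Z$.
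\end{lemma}

\begin{proof}
$(i)$ Two sufficiently large members of the set do not form a block with its three least members, so they are compatible. Infinitely many pairwise compatible numbers determine a path. $(ii)$ Let $I$ consist of the indices of the initial segments of a path, keeping only those greater than every member of $C$.
\end{proof}

We use a deterministic automaton $M$ with $k\geq6$ two-way heads on the read-only tape $\org\,Z(0)\,Z(1)\cdots$. It has a finite set $Q$ of states, some of which are \emph{output states}, and a transition function
\[
\delta:Q\times\{\org,0,1\}^k\to Q\times\{-1,0,1\}^k .
\]
It starts in a non-output state $q_0$ with all heads at position $0$, and it runs forever. In an output state, it \emph{outputs} the set of positions of its first five heads. We choose $M$ so that:
\begin{itemize}
\item on every input $Z$, the sets output are exactly the blocks of $Z$;
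\item $\delta$ always changes the state, always moves head $k$ to the right, and never moves left a head which reads $\org$.
\end{itemize}
Such an $M$ can be found effectively from an index for $\A$. Indeed, a head is a counter which can be incremented, decremented, tested for zero, and used to query $Z$. Counter machines can simulate Turing machines \cite{Minsky}, so $M$ can search for the blocks and output each in turn. Adding a parity bit to the states, and one more head as a clock, gives the remaining properties.

\subsection{Networks and their solutions}

\begin{definition}
A \emph{network} consists of a set of \emph{nodes}, which we take to be natural numbers, with the following data.
\begin{itemize}
\item Each node has exactly one \emph{sort}. It is a \emph{root}, a \emph{cell} with a symbol in $\{\org,0,1\}$, or a \emph{configuration} with a state in $Q$. By convention, roots have state $q_0$.
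\item For each node $x$ and each \emph{name} $r\in\{\own,\nxt,\prv,\lft,\rgt,\hd_1,\dots,\hd_k\}$, there is a finite set $r(x)$ of nodes.
\end{itemize}
\end{definition}

No axioms are imposed on these data. For a set $X$ of nodes, let $r(X)=\bigcup_{x\in X}r(x)$. Let $\mv_{d}(X)$ be $\lft(X)$, $X$, or $\rgt(X)$, according as $d$ is $-1$, $0$, or $1$.

The next notions are relative to a set $W$ of roots. A node is \emph{lit} if it belongs to $W$, or if it is a non-root $x$ with $\own(x)\cap W\neq\emptyset$. We write $L(W)$ for the set of lit nodes.

\begin{definition}\label{def:step}
A pair $(x,y)$ of nodes is \emph{regular} if:
\begin{enumerate}[label=(R\arabic*)]
\item $x$ is a lit root or a lit configuration, and $y$ is a lit configuration.
\item Each $\hd_i(x)$ is a non-empty set of cells sharing one symbol $b_i$, and $b_i=\org$ if $x$ is a root. No cell in $\hd_k(y)$ has symbol $\org$. For some $d_1,\dots,d_k$,
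\[
\delta(\mathrm{state}(x),b_1,\dots,b_k)=(\mathrm{state}(y),d_1,\dots,d_k).
\]
\item Both entries of each of the following pairs are non-empty sets of lit cells:
\begin{itemize}
\item $\bigl(\hd_i(y),\ \mv_{d_i}(\hd_i(x))\bigr)$, for $1\leq i\leq k$;
\item $\bigl(\lft(\hd_k(y)),\ \hd_k(x)\bigr)$;
\item $\bigl(\hd_i(x),\ \hd_k(x)\bigr)$, for $1\leq i\leq k$, in case $x$ is a root.
\end{itemize}
\end{enumerate}
The union of the two entries of a pair in (R3) is a \emph{test} of $(x,y)$. We call $(x,y)$ \emph{correct} if it is regular and each test is a singleton. We call it \emph{plausible} for a set $S$ if it is regular and each test is contained in $S$ or disjoint from $S$.
\end{definition}

Correctness involves equality of nodes, so a modal formula cannot express it. Plausibility is its observable substitute. A correct pair is plausible for every $S$. An incorrect pair is either irregular, or has a test containing two distinct lit cells. In the latter case, it is implausible for any $S$ containing exactly one of the two.

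\begin{definition}\label{def:solution}
Let $S$ be a set of nodes. The roots \emph{not} in $S$ are \emph{awake}, and we take $W$ to be the set of awake roots. A node $x$ is \emph{active} if either
\begin{itemize}
\item $x\in W$; or
\item $x$ is a configuration outside $S$, $\prv(x)\neq\emptyset$, and for every $y\in\prv(x)$, we have $y\notin S$ and $(y,x)$ is plausible.
\end{itemize}
The set $S$ is a \emph{solution} if:
\begin{enumerate}[label=(S\arabic*)]
\item every non-root in $S$ is lit;
\item if $x$ is active and has an output state, then $\hd_1(x)\cup\dots\cup\hd_5(x)\not\subseteq S$;
\item if $x$ is active and $\nxt(x)\neq\emptyset$, then there is $y\in\nxt(x)$ so that $y\notin S$ or $(x,y)$ is implausible.
\end{enumerate}
\end{definition}

Active nodes are lit. The set of all roots is always a solution, since it leaves nothing lit.

The intended network $\Net_Z$ has one root $x_0$, a cell $c_t$ for each position $t$ of the tape $\org Z$, and a configuration $x_t$ for each time $t\geq1$. The state and heads of $x_t$ are those of $M$ at time $t$ on input $Z$. We set $\own(x)=\{x_0\}$ for all $x$, and
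\begin{align*}
\nxt(x_t)&=\{x_{t+1}\}, & \prv(x_{t+1})&=\{x_t\},\\
\rgt(c_t)&=\{c_{t+1}\}, & \lft(c_{t+1})&=\{c_t\}.
\end{align*}
All other values are empty.

\begin{lemma}\label{lem:intended}
Every cell of $\Net_Z$ belongs to a solution, and $\Net_Z$ has an infinite solution iff $Z\in\A$.
\end{lemma}

\begin{proof}
The only solution containing $x_0$ is $\{x_0\}$. If $x_0$ is awake, every pair $(x_t,x_{t+1})$ is correct, so (S3) and induction show that every $x_t$ is active. Thus the remaining solutions are the sets $\{c_m:m\in I\}$ where $I$ contains no block. Apply Lemma \ref{lem:blocks}.
\end{proof}

\subsection{Infinite solutions of arbitrary networks}

Now fix any network. To treat our three problems together, fix also a \emph{pin}. This is a condition ``$a\in S$'' or ``$a\notin S$'' on one node $a$, or else the empty condition. Let $\Sol(W)$ be the family of solutions which obey the pin and whose set of awake roots is $W$. Call $W$ \emph{small} if $|W|\leq2$, except that we require $|W|\leq1$ when the pin is ``$a\notin S$'' for a configuration $a$.

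\begin{lemma}\label{lem:restrict}
Let $S\in\Sol(W)$.
\begin{enumerate}[label=$(\roman*)$]
\item Let $W'\subseteq W$, and let $S'$ consist of $S\cap L(W')$ together with all roots outside $W'$. Then $S'$ is a solution.
\item If $S$ is infinite, or if there are infinitely many roots, then $\Sol(W')$ has an infinite member for some small $W'$.
\end{enumerate}
\end{lemma}

\begin{proof}
$(i)$ The awake roots of $S'$ form the set $W'$, and (S1) is clear. The sets $S$ and $S'$ agree on $L(W')\subseteq L(W)$. So a pair plausible for $S'$ is plausible for $S$, and a node active for $S'$ is active for $S$. The heads of a configuration active for $S'$ lie in $L(W')$, so (S2) passes from $S$ to $S'$. For (S3), take the $y$ which works for $S$. If $(x,y)$ is plausible for $S'$, then $y\in L(W')$ and $y\notin S$, whence $y\notin S'$.

$(ii)$ If the pin is ``$a\notin S$'' for a root $a$, let $W_0=\{a\}$. If it is ``$a\in S$'' for a non-root $a$, let $W_0$ consist of one member of $\own(a)\cap W$. Otherwise let $W_0=\emptyset$. Whenever $W_0\subseteq W'\subseteq W$, the solution $S'$ obeys the pin. If there are infinitely many roots, take $W'=W_0$. If not, (S1) gives $\rho\in W$ with $S\cap L(\{\rho\})$ infinite, and we take $W'=W_0\cup\{\rho\}$.
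\end{proof}

For the rest of the section, fix a small $W$. The \emph{tape} of $\rho\in W$ is the longest sequence $c_0,c_1,\dots$ of lit cells so that $\hd_k(\rho)=\{c_0\}$, the symbol of $c_t$ is $\org$ iff $t=0$, and consecutive terms satisfy
\[
\rgt(c_t)=\{c_{t+1}\},\qquad\lft(c_{t+1})=\{c_t\}.
\]
It may be empty, finite, or infinite. By following $\lft$ back to the symbol $\org$, we see that the cells of a tape are distinct, and that two tapes which share a cell are equal. If the tape of $\rho$ is infinite, its symbols spell $\org Z_\rho$ for some $Z_\rho\in2^\nat$. A \emph{block on} this tape is a set $\{c_m:m\in B\}$, where $B$ is a block of $Z_\rho$.

A \emph{run} is a finite or infinite sequence $x_0,x_1,\dots$ so that $x_0\in W$ and each $(x_t,x_{t+1})$ is correct. Its tape is the tape of $x_0$.

\begin{lemma}\label{lem:runs}
Let $x_0,\dots,x_n$ be a run with $n\geq1$. Then its tape begins with $n+1$ cells $c_0,\dots,c_n$. On any input agreeing with these cells, and for each $t\leq n$, the state of $x_t$ is the state of $M$ at time $t$, and $\hd_i(x_t)=\{c_m\}$, where $m$ is the position of head $i$ at time $t$.
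\end{lemma}

\begin{proof}
Correctness of $(x_0,x_1)$ places all heads of $x_0$ on one lit cell with symbol $\org$. Suppose that the description is right at a time $t<n$. Then head $k$ is on $c_t$, and no head is further right. The tests for head $k$ give a lit cell $c$, with symbol other than $\org$, so that $\rgt(c_t)=\hd_k(x_{t+1})=\{c\}$ and $\lft(c)=\{c_t\}$. Thus $c=c_{t+1}$. By (R2) and the other tests, $x_{t+1}$ has the state and heads prescribed by $\delta$.
\end{proof}

In particular, a configuration $x$ on a run determines, through $\hd_k(x)$, both the tape of the run and the \emph{time} at which $x$ occurs. If the pin concerns a configuration $a$ which lies on some run, let $t_0$ be its time. Otherwise let $t_0=0$.

The next lemma is the heart of the construction. It says that, in the absence of an infinite solution, the lit part of the network is almost entirely made up of genuine computations.

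\begin{lemma}\label{lem:extract}
Suppose that $\Sol(W)$ has no infinite member, and let $S\in\Sol(W)$. There is a set $\Runs(S)$ of at most two infinite runs, each disjoint from $S$, so that:
\begin{enumerate}[label=$(\roman*)$]
\item every node on these runs is active for $S$, except possibly members of $\prv(a)$, where $a$ is the pinned node;
\item two of these runs which agree at a time $t\geq t_0$ agree at all later times;
\item all but finitely many lit nodes lie on these runs or on their tapes;
\item $Z_\rho\notin\A$ whenever one of these runs starts at $\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
We build some runs and \emph{flag} some incorrect pairs. We then form new solutions which expose the flagged pairs.

\smallskip
\emph{Building the runs.} To \emph{follow} a run ending at a node $x\notin S$ is to apply, repeatedly, the first of these clauses which fits.
\begin{enumerate}[label=(F\arabic*)]
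\item If $x$ is not active for $S$, stop. If $(y,x)$ is incorrect for some $y\in\prv(x)$, flag one such pair.
\item If $\nxt(x)=\emptyset$, stop.
\item If $(x,y)$ is incorrect for some $y\in\nxt(x)$, flag one such pair and stop.
\item Otherwise, (S3) gives some $y\in\nxt(x)\smallsetminus S$. Append the least such $y$.
\end{enumerate}
Follow the one-node run $\rho$ for each $\rho\in W$.

More is needed if the pin is ``$a\notin S$'' for a configuration $a$ which is not on the runs just built. In this case $|W|\leq1$. If $a$ is not active for $S$, we flag a pair $(y,a)$ as in (F1), if there is one. If $a$ is active, then $W\neq\emptyset$, so we have built exactly one run $R$. Fix $y\in\prv(a)$. It is a lit root or configuration, and $y\neq a$ because $\delta$ changes the state. There are three cases.
\begin{itemize}
\item If $y$ is not on $R$, do nothing. Note that $y$ is then a configuration.
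\item If $y$ is on $R$ and $(y,a)$ is incorrect, flag $(y,a)$.
\item Otherwise, form a second run from the part of $R$ up to $y$, append $a$, and follow it.
\end{itemize}

In all, we have built at most two runs, both disjoint from $S$, and flagged at most two pairs. Let $\Runs(S)$ consist of the infinite runs built. Then $(i)$ holds by (F1). Part $(ii)$ holds because, from time $t_0$ on, both runs are continued by (F4).

\smallskip
\emph{Exposing the flagged pairs.} For each regular flagged pair, choose two distinct cells from one of its tests. A graph with at most two edges is bipartite, and the sides of each component can be exchanged. So there is a set $C$ of at most three lit cells which contains exactly one cell of each chosen couple, and which obeys the pin if $a$ is a cell. Let $X$ be a finite set of cells containing $C$, the chosen cells, the heads of all configurations on the finite runs built, and $a$ if it is a cell.

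Let $J$ be any set of lit cells, disjoint from $X$, so that $C\cup J$ contains no block on the tape of a run in $\Runs(S)$. Let $S_J$ consist of:
\begin{itemize}
\item the roots outside $W$;
\item the cells in $C\cup J$;
\item the lit configurations not on the runs built, except for $a$ if the pin is ``$a\notin S$''.
\end{itemize}

We claim that $S_J\in\Sol(W)$. Its awake roots form the set $W$, and it contains every configuration in $S$. It obeys the pin and satisfies (S1). Every flagged pair is implausible for $S_J$.

A configuration $x$ treated as in (F1) is not active for $S_J$. This is clear if a pair $(y,x)$ was flagged, or if $\prv(x)=\emptyset$. Otherwise, all pairs $(y,x)$ with $y\in\prv(x)$ are correct. As $x$ is not active for $S$, one such $y$ lies in $S$. Being lit and in $S$, this $y$ is not a root, so it is a configuration and lies in $S_J$.

Similarly, suppose that the pin excludes a configuration $a$ which is on no run built. Then $a$ is not active for $S_J$: it was treated as in (F1), or the chosen $y\in\prv(a)$ lies in $S_J$, or $(y,a)$ was flagged.

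So every node $x$ active for $S_J$ lies on a run built, and was handled by (F2), (F3), or (F4). In each case (S3) holds at $x$. If $x$ has an output state, Lemma \ref{lem:runs} places its first five heads on five distinct cells. On a finite run, these cells lie in $X$, and $|S_J\cap X|\leq3$. On an infinite run, they form a block on its tape. Either way (S2) holds, which proves the claim.

\smallskip
By hypothesis, every $S_J$ is therefore finite. First let $J$ consist of all lit cells outside $X$ and outside the tapes of the runs in $\Runs(S)$. The finiteness of $S_J$ gives $(iii)$. Next, suppose that $(iv)$ fails at $\rho$. Then Lemma \ref{lem:blocks}$(ii)$ gives an infinite set $J$ on the tape of $\rho$, which we may take disjoint from $X$, so that $C\cup J$ contains no block on that tape. Any other tape is disjoint from $J$. So $S_J$ is infinite, a contradiction.
\end{proof}

We can now say exactly when an infinite solution exists. A \emph{witness} is either a singleton $\{x\}$, where $x$ is a node on no tape of a root in $W$, or a block on an infinite tape of a root in $W$. It is \emph{realized} if it is contained in some member of $\Sol(W)$.

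\begin{theorem}\label{thm:criterion}
For small $W$, the family $\Sol(W)$ has an infinite member iff one of the following holds:
\begin{enumerate}[label=$(\alph*)$]
\item infinitely many witnesses are realized;
\item $\Sol(W)\neq\emptyset$, and some $\rho\in W$ has an infinite tape with $Z_\rho\in\A$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that $S\in\Sol(W)$ is infinite and $(a)$ fails. Then $S$ contains infinitely many cells of the tape of some $\rho\in W$, but only finitely many blocks on it. Lemma \ref{lem:blocks}$(i)$ gives $(b)$.

Conversely, suppose that $\Sol(W)$ has no infinite member. If it is empty, both conditions fail. So fix $S_0\in\Sol(W)$. Below, $(i)$--$(iv)$ refer to Lemma \ref{lem:extract}. Tapes consist of lit cells, and distinct tapes are disjoint. Hence $(iii)$ gives, for every $S\in\Sol(W)$:
\[
\text{each infinite tape is the tape of a run in }\Runs(S).\tag{$*$}
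\]
By $(*)$ and $(iv)$, condition $(b)$ fails. We show that $(a)$ fails by considering each kind of witness.

\emph{Blocks.} Suppose that $S\in\Sol(W)$ contains a block on an infinite tape. By $(*)$ and Lemma \ref{lem:runs}, this block is $\hd_1(x)\cup\dots\cup\hd_5(x)$ for some $x$ with an output state on a run in $\Runs(S)$. By (S2), $x$ is not active, so $x\in\prv(a)$ by $(i)$. This leaves finitely many possibilities.

\emph{Roots and cells.} There are finitely many roots, since all those outside $W$ belong to $S_0$. A cell in a member of $\Sol(W)$ is lit, and by $(iii)$ only finitely many lit cells are on no tape.

\emph{Configurations.} By $(iii)$, and since a configuration has at most one time, there is $t_1>t_0$ so that every configuration which occurs on any run at a time $\geq t_1$ lies on a run in $\Runs(S_0)$. Suppose that infinitely many configurations belong to members of $\Sol(W)$. By $(iii)$, infinitely many of them lie on one run $R\in\Runs(S_0)$ at times $\geq t_1$.

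Let $x$ be one of these, with time $t$, and let $x\in S\in\Sol(W)$. By $(*)$, some run in $\Runs(S)$ has the same tape as $R$. Its node $x'$ at time $t$ is outside $S$, so $x'\neq x$. Thus $x'$ lies on a second run $R'\in\Runs(S_0)$, which also has this tape. As this holds for infinitely many $x$, the runs $R$ and $R'$ differ at infinitely many times.

By $(*)$ for $S_0$, their common tape is the only infinite tape. Keeping $x$, $x'$, $t$, and $S$ as above, every run in $\Runs(S)$ passes through $x$ or $x'$ at time $t$, hence through $x'$. By $(ii)$, these runs have just one node at each later time. They therefore miss infinitely many nodes of $R$ and $R'$, contradicting $(iii)$ for $S$.
\end{proof}

\section{The degrees of modal semantics}\label{sec:universal}

We now return to AFs. The following coding lemma is proved in Section \ref{supp:coding}.

\begin{lemma}\label{lem:coding}
From an index for $\A$, one can compute a formula defining a modal refinement $\sigma_\A$ of \ad\ with the following properties.
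\begin{enumerate}[label=$(\roman*)$]
\item Each finitary $\F$ uniformly computes a network $\Net(\F)$, whose nodes are attacked arguments of $\F$. If $U$ is the set of unattacked arguments, then
\[
\sigma_\A(\F)=\{U\cup S:S\text{ is a solution of }\Net(\F)\}.
\]
\item Each $Z\in2^\nat$ uniformly computes a finitary AF $\F_Z$ with $\Net(\F_Z)\cong\Net_Z$. It has exactly one unattacked argument $g_0$, and a designated argument $g_1$ attacked by $g_0$.
\end{enumerate}
\end{lemma}

Fix a finitary $\F$ and a pin. A pin on an argument which is not a node is obeyed by all extensions or by none, and we can compute which. So assume that the pin is empty or concerns a node. Let $Y$ be the set of arguments which are unattacked or are roots. For small $W$, let $\mathcal Q(W)$ be the disjunction of $(a)$ and $(b)$ in Theorem \ref{thm:criterion}. By that theorem and Lemma \ref{lem:restrict}$(ii)$, an infinite $\sigma_\A$-extension obeys the pin iff
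\[
\text{some extension obeys the pin, and }\bigl(Y\text{ is infinite or }(\exists\text{ small }W)\,\mathcal Q(W)\bigr).\tag{$\dagger$}
\]

We count the quantifiers in $(\dagger)$, relative to $\F$. The set $Y$ is computable, and a tape can be computed cell by cell. So having an infinite tape is $\Pi^0_1$, and being a witness is $\Sigma^0_2$. By Lemma \ref{lem:konig}, which relativizes, the first conjunct of $(\dagger)$, the non-emptiness of $\Sol(W)$, and containment of a given finite set in a member of $\Sol(W)$ are all $\Pi^0_1$. Hence $(a)$ is $\Pi^0_3$. Condition $(b)$ is a positive combination of $\Pi^0_1$ statements and at most two statements ``$Z_\rho\in\A$''.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Given a $\Sigma^1_1$ set $A\subseteq\nat$, let $\A$ be the class of sequences which extend $0^n1$ for some $n\in A$. Let $\sigma=\sigma_\A$.

We begin with the lower bounds. By Lemmas \ref{lem:intended} and \ref{lem:coding}, the computably finitary AF $\F_{0^n1000\cdots}$ has an infinite extension iff $n\in A$. Every extension contains $g_0$ and omits $g_1$. Thus $A$ is many-one reducible to $\ex$, to $\cred$, and to the complement of $\skep$.

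For the upper bounds, each of these three problems is an instance of $(\dagger)$, apart from the $\Pi^0_2$ condition $e\in\mathbf{Tot}$. With $\emptyset'''$, we can decide the first conjunct of $(\dagger)$ and whether $Y$ is infinite. If $Y$ is finite, we can list it, and so list the small sets $W$. For each of them, $\emptyset'''$ decides $(a)$, decides whether $\Sol(W)$ is empty, and finds the infinite tapes. It also finds the first $1$ of each $Z_\rho$, if there is one. Queries to $A$ then decide $(b)$. So all three problems are computable from $A\oplus\emptyset'''$.

If $A\geq_T\emptyset'''$, all three therefore have the degree of $A$. Conversely, $\ex$ is $\Sigma^1_1$ for every modal semantics. This proves $(i)$.

For $(ii)$, let $A$ be $\Gamma$-complete. It is hyperarithmetical, hence $\Sigma^1_1$. The statement $Z_\rho\in\A$ can be written in either of the forms
\[
(\exists n)(0^n1\prec Z_\rho\ \&\ n\in A),\qquad
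(\exists n)(0^n1\prec Z_\rho)\ \&\ (\forall n)(0^n1\prec Z_\rho\Rightarrow n\in A).
\]
Since $\Pi^0_3\subseteq\Gamma$, it follows that $\mathcal Q(W)$ is in $\Gamma$. If $\Gamma=\Sigma^0_\alpha$, then $(\dagger)$ is in $\Gamma$ as it stands. If $\Gamma=\Pi^0_\alpha$, we use that every small $W$ is a subset of $Y$ to rewrite the second conjunct of $(\dagger)$ as
\[
(\forall m)\bigl[(\exists x>m)(x\in Y)\ \text{ or }\ (\exists\text{ small }W\subseteq\{0,\dots,m\})\,\mathcal Q(W)\bigr].
\]
This is in $\Gamma$. Together with the lower bounds, this gives $(ii)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:meta}]
$(i)$ By Lemma \ref{lem:konig} relativized, it is arithmetical in $\F$ to say that only finitely many arguments are credulously accepted. Having an infinite extension is $\Sigma^1_1$. Quantifying over $\F$ gives a $\Pi^1_2$ statement.

Every $\Pi^1_2$ set has the form $\{n:\A_n=2^\nat\}$, with the classes $\A_n$ uniformly $\Sigma^1_1$. So it suffices to show that $\sigma_\A$ is compact on every finitary AF iff $\A=2^\nat$. If $Z\notin\A$, then $\sigma_\A$ is not compact on $\F_Z$, by Lemma \ref{lem:intended}.

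Now let $\A=2^\nat$, and let $\F$ be finitary with no infinite extension. We use the empty pin. The set $Y$ is an extension, so it is finite. By Lemma \ref{lem:restrict}$(i)$, every credulously accepted argument outside $Y$ lies in a member of $\Sol(\{\rho\})$ for one of the finitely many roots $\rho$. If $\Sol(\{\rho\})\neq\emptyset$, then the failure of $(b)$ shows that the tape of $\rho$ is finite. The failure of $(a)$ then shows that $\bigcup\Sol(\{\rho\})$ is finite. So only finitely many arguments are credulously accepted.

$(ii)$ The proof of Theorem \ref{thm:main} passes effectively from a $\Sigma^1_1$ index for $A$ to a semantics with $A\leq_m\ex\leq_TA\oplus\emptyset'''$. Let $P$ be $\Sigma^1_1$-complete. The set $\{n:n\in P\text{ or }e\in P\}$ is arithmetical iff $e\in P$, and the set $\{n:n\in P\text{ and }e\in P\}$ is arithmetical iff $e\notin P$. Both are $\Sigma^1_1$ uniformly in $e$.
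\end{proof}

Theorem \ref{thm:indep} is deduced from $(\dagger)$ in Section \ref{supp:indep}.

\begin{remark}\label{rem:stable}
In Theorem \ref{thm:main}, we cannot in general ask that all extensions be stable. The proof of Theorem \ref{thm:sparse} shows that, whenever a local semantics fails to be strongly compact on a finitary AF, there are extensions $K\subsetneq K\cup P_0$. No stable set properly contains another. So a modal semantics with only stable extensions satisfies the bounds of Theorem \ref{thm:sparsecomplexity} on all computably finitary AFs.
\end{remark}

\section{Conclusions}\label{sec:conclusions}

We asked whether the contrast found in \cite{ASM} between arithmetical and $\Sigma^1_1$-complete problems extends to all modal semantics. It does not, even when every extension is admissible: above $\mathbf 0'''$, every degree allowed by the form of the definitions occurs. The formulas we construct are large, and we do not propose them as standards of acceptance. They show that a general explanation of tractability must use more than modal definability and admissibility.

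Sparseness does provide a general guarantee. A modeler whose attack graphs contain no subdivided infinite clique may choose any modal semantics, and reasoning about infinite extensions of computably finitary AFs will be arithmetical. The underlying compactness theorem holds for no larger class of countable graphs.

Some questions remain. We have not determined the possible complexities of $\uni$, nor the degrees which occur outside the cone above $\mathbf 0'''$. In view of Remark \ref{rem:stable}, it would be interesting to know whether a dichotomy holds for modal semantics all of whose extensions are complete.

\section{Supplementary Material}\label{sec:supplement}

\subsection{Details for Lemma \ref{lem:coding}}\label{supp:coding}

\subsubsection*{The network of an AF}
Define variable-free formulas by $\nu_0=\Box\bot$ and $\nu_{i+1}=\Diamond\nu_i\wedge\Box\nu_i$. By induction, no argument satisfies two of them. Assign distinct numbers from $\{1,\dots,m\}$ to the finitely many sorts and names.

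An argument is a node of $\Net(\F)$ if it satisfies $\Box\Diamond\nu_0$, and satisfies $\Diamond\Diamond\nu_i$ for exactly one sort number $i$. This $i$ is its sort. Let $\mathit{node}$ be the formula expressing that an argument is a node. If the name $r$ has number $j$, let $r(x)$ be the set of nodes $y$ so that $y\att z\att x$ for some $z$ satisfying $\Diamond\nu_j$. These data are finite and uniformly computable from $\F$. The formula
\[
\langle r\rangle\chi=\Diamond\bigl(\Diamond\nu_j\wedge\Diamond(\mathit{node}\wedge\chi)\bigr)
\]
holds at a node $x$ iff $\chi$ holds at some member of $r(x)$.

\subsubsection*{Defining the solutions}
Each sort is defined by a formula, and a node is lit iff it satisfies
\[
(\mathit{root}\wedge\neg p)\vee\bigl(\neg\mathit{root}\wedge\langle\own\rangle(\mathit{root}\wedge\neg p)\bigr).
\]
Let $\chi$ range over the finitely many formulas which specify the sort of a node, whether it is lit, and whether it satisfies $p$. The \emph{view} of a node is the list of truth values there of all the formulas
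\[
\chi,\qquad\langle\hd_i\rangle\chi,\qquad\langle\hd_i\rangle\langle\lft\rangle\chi,\qquad\langle\hd_i\rangle\langle\rgt\rangle\chi .
\]
There are finitely many possible views $v$, and each is defined by a formula $\gamma_v$. For every set named in Definition \ref{def:step}, the views of $x$ and $y$ record which formulas $\chi$ hold at some member of the set. Hence the plausibility of $(x,y)$ is a computable relation $\mathrm{Pl}$ between these two views. Now (S3) says that an active node satisfying $\langle\nxt\rangle\top$ satisfies
\[
\bigvee_v\Bigl(\gamma_v\wedge\langle\nxt\rangle\bigl(\neg p\vee\neg\textstyle\bigvee_{\mathrm{Pl}(v,v')}\gamma_{v'}\bigr)\Bigr).
\]
Activity is expressed in the same way using $\prv$, with the roles of the two views exchanged. Conditions (S1) and (S2) are then directly expressible. So we can compute a formula $\eta$ which holds at all nodes iff the nodes satisfying $p$ form a solution. Let $\sigma_\A$ be defined by
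\[
(\nu_0\to p)\wedge\bigl(p\to(\nu_0\vee\mathit{node})\bigr)\wedge(\mathit{node}\to\eta).
\]
This gives $(i)$.

An extension exists, since the roots form a solution. Every attacker of a member of an extension is attacked by $U$, because nodes satisfy $\Box\Diamond\nu_0$. For the same reason, no member of an extension is attacked by $U$. So extensions are conflict-free and defend their members. Thus $\sigma_\A$ is a refinement of \ad.

\subsubsection*{The frameworks $\F_Z$}
Start with the nodes of $\Net_Z$ and a chain $g_0\att g_1\att\cdots\att g_m$. Add the following auxiliary arguments:
\begin{itemize}
\item for each node $x$ of sort number $i$, an argument which attacks $x$ and is attacked by $g_0$ and $g_i$;
\item for each name $r$ of number $j$, and all nodes $x,y$ with $y\in r(x)$, an argument which attacks $x$ and is attacked by $g_0$, $g_j$, and $y$.
\end{itemize}
An auxiliary argument has two attackers satisfying different formulas $\nu_i$, so it satisfies none of them. The nodes of $\Net_Z$ have auxiliary attackers, so they satisfy none either. Thus $\nu_i$ holds exactly at $g_i$.

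The auxiliary arguments are attacked by $g_0$, so they fail $\Box\Diamond\nu_0$. Among the $g_i$, only $g_0$ and $g_2$ satisfy that formula, and neither satisfies $\Diamond\Diamond\nu_i$ for any $i\geq1$. Hence the nodes of $\Net(\F_Z)$ are exactly those of $\Net_Z$, with the same sorts and the same sets $r(x)$. Numbering the arguments effectively gives $(ii)$.\qed

\subsection{Details for Theorem \ref{thm:indep}}\label{supp:indep}

The set $\mathrm{Pos}_\sigma$ is analytic for every modal $\sigma$. We use two classical facts. First, if there is a measurable cardinal, then Boolean combinations of analytic sets are determined, and so every non-Borel analytic subset of $\nat^\nat$ is complete analytic under continuous reductions \cite[Section 26]{Kechris}. This gives the first half of the theorem. Second, if $V=L$, then there is an uncountable lightface $\Pi^1_1$ set $C\subseteq2^\nat$ with no non-empty perfect subset \cite[Sections 4F and 5A]{Moschovakis}. Every analytic subset of such a $C$ is countable.

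Assume $V=L$, and let $\sigma=\sigma_\A$ for $\A=2^\nat\smallsetminus C$. The continuous map $Z\mapsto\F_Z$ reduces $\A$ to $\mathrm{Pos}_\sigma$. Since $C$ is not Borel, neither is $\mathrm{Pos}_\sigma$.

Consider $(\dagger)$ with the empty pin. An AF is in $\mathrm{Pos}_\sigma$ if $Y$ is infinite or some small $W$ satisfies $(a)$, and this is a Borel condition. Any other AF is outside $\mathrm{Pos}_\sigma$ iff the finitely many sequences $Z_\rho$ arising in $(b)$ all lie in $C$. The list of these sequences is a Borel function of the AF. So the complement of $\mathrm{Pos}_\sigma$ is Borel reducible to the set $C^{<\nat}$ of finite tuples from $C$.

Suppose that $\mathrm{Pos}_\sigma$ is complete analytic. Let $H\subseteq2^\nat\times2^\nat$ be a universal coanalytic set. Then $H=f^{-1}(C^{<\nat})$ for some Borel function $f$. Fix a countable ordinal $\xi$ so that the preimage under $f$ of every $F_\sigma$ set is $\boldsymbol\Sigma^0_\xi$.

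Any Borel set $B\subseteq2^\nat$ is a section $H_z$. The image $I=f(\{z\}\times B)$ is an analytic subset of $C^{<\nat}$. The entries of its tuples form an analytic subset of $C$, so $I$ is countable. Hence $B=\{x:f(z,x)\in I\}$ is $\boldsymbol\Sigma^0_\xi$. This contradicts the fact that the Borel hierarchy does not collapse.\qed

\end{document}
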